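# The Query Complexity of Zeroth-Order Constrained Finite-Sum Optimization and a Frank-Wolfe Method That Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many exact function values are needed to minimize an average of $n$ smooth functions over a convex set of diameter $R$ in $\mathbb R^d$. The average is convex and $L$-smooth, while the components are $\hat L$-smooth and may be non-convex. Let $S=\sqrt{\min\{L,\hat L/\sqrt n\}R^2/\varepsilon}$ and $n\le e^d$. The minimax number of queries for accuracy $\varepsilon$ is $\Theta(nd(1+S))$ when $S\le d$, and it is $nd^2$ up to a logarithmic factor when $S>d$. The lower bound covers all adaptive randomized algorithms. The rate $nd(1+S)$ is attained by a Frank-Wolfe method with $O(1+LR^2/\varepsilon)$ linear minimizations and $O(d)$ memory. As a consequence, the $n^{3/4}$ gradient complexity for sums of non-convex functions is optimal under individual smoothness. For convex components in high dimension, we prove the corresponding lower bound with $\hat L/n$ in place of $\hat L/\sqrt n$, up to one logarithm.

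## 1. Introduction

We ask how many function values are needed to solve
$$\min_{x\in\mathcal X} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where $\mathcal X\subset\mathbb R^d$ is a known convex set and the smooth functions $f_i$ can only be evaluated. Such problems arise in black-box adversarial attacks and in norm-constrained training without derivatives. When projections are costly, a natural choice is the Frank-Wolfe method, which accesses $\mathcal X$ only through a linear minimization oracle (LMO).

Ye et al. (2025) emphasized that a stochastic method for (1) faces two variances, one from random directions and one from sampled components. By reducing both, they obtained $O(nd\log(1/\varepsilon)+d\sqrt n\,\hat LR^2/\varepsilon)$ queries. They require only the average to be convex, and they distinguish its smoothness $L$ from the smoothness $\hat L$ of the components. Their bound multiplies a cost in $d$ by a cost in $n$ and $\varepsilon$. It has not been known whether such a product is necessary, or what the correct product is.

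There are two obstacles to an answer. First, an exact value can carry unlimited information, so counting arguments fail. Second, the usual hard finite sums give each component its own block of about $d/n$ coordinates. On a known block a gradient costs only about $d/n$ values, so these instances do not force the factor $d$.

We overcome both obstacles by hiding a nearly singular random Hessian among the components. We also give a projection-free algorithm that matches the resulting bound.

### 1.1. Related Work

**Table 1.** Query bounds for $L=\hat L=R=1$.

| Result | Convexity | Queries | Remark |
|---|---|---|---|
| Ye et al. (2025) | average | $O(nd\log\frac1\varepsilon+d\sqrt n/\varepsilon)$ | LMO |
| Allen-Zhu (2018), with finite differences | average | $\tilde O(nd+dn^{3/4}/\sqrt\varepsilon)$ | projections |
| **Theorem 1** | average | $O(nd+dn^{3/4}/\sqrt\varepsilon)$ | $O(1/\varepsilon)$ LMO calls |
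| Dorn et al. (2026) | one function | $\Omega(\min\{d^2,\ d/\sqrt\varepsilon\})$ | |
| **Theorem 2** | average | $\Omega(\min\{nd^2,\ nd+dn^{3/4}/\sqrt\varepsilon\})$ | $n\le e^d$ |
| Allen-Zhu (2017), with finite differences | components | $\tilde O(nd+d\sqrt{n/\varepsilon})$ | projections |
| **Theorem 3** | components | $\tilde\Omega(nd+d\sqrt{n/\varepsilon})$ | large $d$ |

Zeroth-order Frank-Wolfe methods were developed by Balasubramanian and Ghadimi (2018), Sahu et al. (2019) and Huang et al. (2020). Chen et al. (2020), Wei et al. (2021) and Zhang and Tang (2027) gave accelerated zeroth-order methods for convex components. The first-order rate $n^{3/4}/\sqrt\varepsilon$ for non-convex components is attained by Allen-Zhu (2018). Theorem 1 adds projection-freeness to that rate, at the LMO cost of plain Frank-Wolfe.

Exact-value lower bounds are recent. Kerger (2026) and Zhang et al. (2026) treat nonsmooth functions, and Wu et al. (2026) treat deterministic algorithms for smooth functions. The closest work is Dorn et al. (2026), which proves the single-function case of Theorem 2. From it we take the restriction of a Wishart density to the slice consistent with the answers, and the use of a posterior trace identity. Wishart instances appear earlier in Braverman et al. (2020). Our posterior is not a Wishart slice, so we replace the matrix inequality of Dorn et al. by a repetition argument.

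For gradient oracles, Woodworth and Srebro (2016) settled convex components up to logarithms. Zhou and Gu (2019) proved the $n^{3/4}$ lower bound for linear-span methods and components that are smooth only on average. Peng et al. (2026) obtained bounds under individual smoothness for non-convex and Polyak–Łojasiewicz objectives by hiding a weak signal in every component. Our construction is in a similar spirit.

### 1.2. Contributions

- **The minimax query complexity.** Under the convex assumptions of Ye et al. (2025), with $n\le e^d$, we determine it up to constants for $S\le d$ and up to one logarithm for $S>d$.
- **An optimal Frank-Wolfe method.** One algorithm attains both $O(nd(1+S))$ queries and $O(1+LR^2/\varepsilon)$ LMO calls.
- **A first-order consequence.** To our knowledge, Corollary 2 is the first $n^{3/4}$ lower bound for convex averages of individually smooth components.
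- **Convex components.** In high dimension, the known accelerated zeroth-order rate is optimal up to logarithms.

## 2. Preliminary

### 2.1. Notation and Assumption

We write $\|\cdot\|$ for the Euclidean or operator norm. The letters $c,C$ denote positive absolute constants that may change between uses. The space $\mathbb S$ of symmetric $d\times d$ matrices carries the Frobenius inner product.

**Assumption 1.** The set $\mathcal X$ is compact and convex, with diameter at most $R$.

**Assumption 2.** The average $f$ is convex and has an $L$-Lipschitz gradient.

**Assumption 3.** Each $f_i$ has an $\hat L$-Lipschitz gradient, where $\hat L\ge L$.

Let $x^*$ be a minimizer of (1), and set
$$L_*=\min\{L,\hat L/\sqrt n\},\qquad S=\sqrt{L_*R^2/\varepsilon}.$$

A query $(i,x)$, with any $x\in\mathbb R^d$, returns $f_i(x)$. A $q$-query algorithm is any measurable, adaptive, randomized rule that makes at most $q$ queries and returns $\hat x\in\mathcal X$. It *solves* a class if $f(\hat x)-f(x^*)\le\varepsilon$ with probability at least $2/3$ on every instance of the class.

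We use two Gaussian estimates (Davidson and Szarek 2001), each valid with probability at least $1-2e^{-t^2/2}$. A standard Gaussian element of $\mathbb S$ has operator norm at most $\sqrt{2d}+t$. The singular values of an $N\times m$ standard Gaussian matrix, $N\ge m$, lie within $\sqrt m+t$ of $\sqrt N$.

### 2.2. Zeroth-Order Gradient Estimate

For $\tau>0$, let $D_\ell h(w)=(h(w+\tau e_\ell)-h(w))/\tau$. If $h$ is $\hat L$-smooth, then
$$|D_\ell h(w)-\partial_\ell h(w)|\le\hat L\tau/2.\tag{2}$$

### 2.3. Standard Frank-Wolfe Algorithm

For a known convex $\beta$-smooth function $\psi$, Frank-Wolfe finds $w\in\mathcal X$ with gap $\max_{u\in\mathcal X}\langle\nabla\psi(w),w-u\rangle\le\delta$ in $O(1+\beta R^2/\delta)$ LMO calls (Jaggi 2013, Theorem 2).

## 3. An Optimal Zeroth-Order Frank-Wolfe Framework

### 3.1. Algorithm Development

The outer loop contracts the objective, as in Doikov and Nesterov (2020), and takes a new gradient snapshot after each momentum step, as in Allen-Zhu (2018). The inner loop is conditional gradient sliding (Lan and Zhou 2016) with an SVRG estimator (Johnson and Zhang 2013). A quadratic penalty centered at the snapshot absorbs both variances.

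Let $\mu=\max\{5L_*,\varepsilon/R^2\}$, and let $m$ be the least positive integer with $m(m+1)\ge8L/\mu$. Set
$$K=\Big\lceil\sqrt{12\mu R^2/\varepsilon}\Big\rceil,\quad s=\Big\lceil\frac{nd}m\Big\rceil,\quad \delta=\frac{\mu R^2}{Km},\quad \tau=\frac{\mu R}{2d\hat LK},$$
$$\alpha_j=\frac2{j+1},\quad\gamma_j=\frac{2j}{m(m+1)},\quad\Gamma_j=\sum_{l=1}^j\gamma_l,\quad\beta_j=\mu(1+\Gamma_j).$$

**Algorithm 1.** Choose $x_0=v_0\in\mathcal X$. For $k=1,\dots,K$, perform the following epoch, and then return $x_K$.

1. Let $h_i(w)=\frac{k(k+1)}4f_i\big((1-\alpha_k)x_{k-1}+\alpha_kw\big)$ and $h=\frac1n\sum_ih_i$.
2. Set $w_0=y_0=v_{k-1}$ and $g_1=\sum_\ell D_\ell h(w_0)e_\ell$.
3. For $j=1,\dots,m$:
   - Set $z_j=(1-\alpha_j)y_{j-1}+\alpha_jw_{j-1}$.
   - If $j\ge2$, draw $s$ independent uniform pairs $(i,\ell)$ and set $g_j=g_1+\frac ds\sum_{(i,\ell)}\big(D_\ell h_i(z_j)-D_\ell h_i(w_0)\big)e_\ell$.
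   - Use Frank-Wolfe to find $w_j$ with gap at most $\delta$ for $\psi_j(w)=\gamma_j\langle g_j,w\rangle+\frac{\mu\gamma_j}2\|w-w_0\|^2+\frac{\beta_{j-1}}2\|w-w_{j-1}\|^2$.
   - Set $y_j=(1-\alpha_j)y_{j-1}+\alpha_jw_j$.
4. Set $x_k=(1-\alpha_k)x_{k-1}+\alpha_ky_m$ and $v_k=w_m$.

Unlike the method of Ye et al., Algorithm 1 computes a full finite-difference gradient once per epoch. Its aim is to minimize the total number of queries.

### 3.2. Complexity Analysis

#### 3.2.1. Convex Average

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 satisfies $\mathbb Ef(x_K)-f(x^*)\le\varepsilon$. It uses $O(nd(1+S))$ queries and $O(1+LR^2/\varepsilon)$ LMO calls, and it stores $O(d)$ numbers.*

In high dimension this LMO count is optimal for methods that output convex combinations of LMO answers (Jaggi 2013). Our main result shows that the query count is optimal among all methods.

**Theorem 2.** *Let $n\le e^d$, and let $\mathcal X$ be a Euclidean ball of diameter $R$. Every $q$-query algorithm that solves the quadratic instances satisfying Assumptions 2–3 has*
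$$q\ge c\,nd\min\{d,\,1+S\}.$$

**Corollary 1.** *For $n\le e^d$, the minimax query complexity under Assumptions 1–3 is $\Theta(nd(1+S))$ if $S\le d$. If $S>d$, it lies between $c\,nd^2$ and $C\,nd^2\log(2+LR^2/\varepsilon)$.*

**Proof.** Theorems 1–2 and Markov's inequality give everything except the last upper bound. Compute a gradient $g$ at one point of $\mathcal X$ with error at most $LR$. The set $\{x\in\mathcal X:\langle g,x\rangle\le\min_{\mathcal X}\langle g,\cdot\rangle+3LR^2\}$ contains $x^*$, and $f$ varies by at most $6LR^2$ on it.

Run the center-of-gravity method (Bubeck 2015, Section 2.1) on this set, using finite-difference gradients with error at most $\varepsilon/(2R)$. A cut at $z$ discards only points with value at least $f(z)-\varepsilon/2$. The usual volume argument therefore gives an $\varepsilon$-optimal center after $O(d\log(2+LR^2/\varepsilon))$ cuts. Each cut costs $n(d+1)$ queries. $\square$

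**Corollary 2.** *In the setting of Theorem 2, suppose that a query returns both $f_i(x)$ and $\nabla f_i(x)$. Then $c\,n\min\{d,1+S\}$ queries are necessary. For $L=\hat L$ and $d\ge\max\{S,\log n\}$, this is $\Omega(n+n^{3/4}\sqrt{\hat LR^2/\varepsilon})$.*

**Proof.** The value and gradient of a quadratic at a point are determined by $2d+1$ values. $\square$

#### 3.2.2. Convex Components

**Theorem 3.** *Let $S_c=\sqrt{\min\{L,\hat L/n\}R^2/\varepsilon}$ and $T=n(1+S_c)$. Suppose $n\ge2$ and $d\ge CT^5$, and let $\mathcal X$ be a Euclidean ball of diameter $R$. Every $q$-query algorithm that solves the instances with convex quadratic components satisfying Assumptions 2–3 has $q\ge c\,dT/\log T$.*

The better of Theorem 1 and Katyusha (Allen-Zhu 2017) with finite differences uses $\tilde O(dT)$ queries. Theorem 3 is therefore tight up to logarithms.

## 4. Main Proof

Notation is local to each subsection. The lemmas are proved in the appendices.

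### 4.1. Proof of Theorem 1

**Lemma 1.** *Conditionally on the start of an epoch, every $u\in\mathcal X$ satisfies*
$$\mathbb E\big[h(y_m)-h(u)+\mu\|u-w_m\|^2\big]\le\mu\|u-w_0\|^2+2\mu R^2/K.$$

**Proof of Theorem 1.** Let $a_k=k(k+1)/4$. In epoch $k$ we have $h(y_m)=a_kf(x_k)$, and convexity gives $h(x^*)\le a_{k-1}f(x_{k-1})+(a_k-a_{k-1})f(x^*)$. Summing Lemma 1 with $u=x^*$ gives $a_K\mathbb E[f(x_K)-f(x^*)]\le3\mu R^2$. The error is thus at most $12\mu R^2/K^2\le\varepsilon$.

If $m\ge2$, then $\mu<4L$. Hence $L_*=\hat L/\sqrt n$ and $m-1\le4L/\mu\le\sqrt n$. An epoch therefore uses at most $n(d+1)+4(m-1)s\le10nd$ queries, and $K=O(1+S)$.

Each $\psi_j$ has Hessian $\beta_jI\preceq2\mu I$, so it costs $O(Km)$ LMO calls. The total is $O(K^2m^2)=O((\mu+L)R^2/\varepsilon)=O(1+LR^2/\varepsilon)$. Only a constant number of vectors is stored. $\square$

### 4.2. Proof of Theorem 2

The first lemma handles the case of bounded $\min\{d,S\}$.

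**Lemma 2.** *Solving all instances with linear components on a ball requires $c\,nd$ queries.*

For the remaining case, fix an integer $10\le r\le d$ and put $J=d/r$. Let $A=G^\top G/d$, where $G$ is a $(d+r)\times d$ standard Gaussian matrix. Independently, let $Z_1,\dots,Z_n$ be independent standard Gaussian elements of $\mathbb S$, each multiplied by $\sqrt{n/d}$. Define
$$H_i=A+Z_i-\frac1n\sum_jZ_j.$$
The $H_i$ have average exactly $A$, and their norms are $O(\sqrt n)$ with high probability. A *measurement* returns $\langle M,H_i\rangle$ for an adaptively chosen $M\in\mathbb S$ and $i$. Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $A$.

**Lemma 3.** *We have $\mathbb E\|A\|^2\le C$, $\ \mathbb E\|A-\mathbb EA\|_F^2\le4d$ and $\|\lambda_1^{-1}\|_{L^4}\le CJ^2$. For $0\le l<d$,*
$$\Big\|\sum_{j>l}\lambda_j^{-1}\Big\|_{L^4}\le\frac{Cd^2}{r+l}.$$
*In particular, $\|\operatorname{tr}A^{-1}\|_{L^4}\le CdJ$.*

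The next lemma is the key step. It says that locating the low end of the spectrum requires reading a constant fraction of all $n$ matrices.

**Lemma 4.** *Suppose a randomized procedure makes at most $nd^2/1000$ measurements and outputs at most $d/10$ vectors. Let $\Pi$ project onto the orthogonal complement of their span. Then $\|\operatorname{tr}(\Pi A^{-1})\|_{L^2}\ge c\,dJ$.*

On the other hand, $O(r)$ approximate linear solves locate that part of the spectrum. Each solve must therefore cost order $nd^2/r=ndJ$.

**Lemma 5.** *There is $c_1>0$ with the following property. Let $J\ge1/c_1$, and let $b\sim\mathcal N(0,I/d)$ be independent of the $H_i$. If a procedure is given $b$ and makes at most $c_1ndJ$ measurements, its output satisfies $\mathbb E\|\hat y-A^{-1}b\|^2\ge c_1J^3$.*

**Proof of Theorem 2.** Center $\mathcal X$ at the origin. Let $\Lambda$ be a large constant and $\rho=\Lambda J^{3/2}$. Lemma 3 gives $\mathbb E\|A^{-1}b\|^4\le3\mathbb E(\operatorname{tr}A^{-2}/d)^2\le CJ^6$. By the Gaussian estimates and $n\le e^d$, there is $C_1=C_1(\Lambda)$ such that the event
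$$\|A^{-1}b\|\le\rho,\qquad\|A\|\le C_1,\qquad\max_i\|H_i\|\le C_1\sqrt n\tag{3}$$
fails with probability at most $C\Lambda^{-4}$. With $\kappa=R/(2\rho)$, define
$$F_i(y)=\tfrac12y^\top H_iy-\langle b,y\rangle,\qquad f_i(x)=\frac{L_*\kappa^2}{C_1}F_i(x/\kappa).$$
On (3), this instance satisfies Assumptions 2–3 and has minimizer $\kappa A^{-1}b\in\mathcal X$. Given $b$, each query is one measurement.

Run the algorithm $\lceil4\log\Lambda\rceil$ times, evaluate $f$ at each output, and call the best output $\kappa\hat y$. If (3) holds and some run succeeds, then
$$\|\hat y-A^{-1}b\|^2\le\frac{2C_1\varepsilon}{L_*\kappa^2\lambda_1}=\frac{8C_1\Lambda^2J^3}{S^2\lambda_1}.$$
The complementary event has probability at most $C\Lambda^{-4}$. Since $\|\hat y\|\le\rho$, Cauchy–Schwarz bounds its contribution to the mean squared error by $CJ^3/\Lambda^2$. Therefore
$$\mathbb E\|\hat y-A^{-1}b\|^2\le CJ^3\big(\Lambda^{-2}+C_1\Lambda^2J^2/S^2\big).$$

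Fix $\Lambda$ large and then $c_2$ small, so that this is below $c_1J^3$ whenever $J\le c_2S$. Take $r=\max\{10,\lceil d/(c_2S)\rceil\}$. If $\min\{d,S\}$ exceeds a large constant, then $r\le d$ and $\max\{1/c_1,\ c\min\{d,S\}\}\le J\le c_2S$. Lemma 5 gives $\lceil4\log\Lambda\rceil(q+n)>c_1ndJ$, which proves the theorem. If $\min\{d,S\}$ is below that constant, Lemma 2 applies. $\square$

### 4.3. Proof of Theorem 3

The matrices $H_i$ above are typically indefinite, so convex components need a different construction. By Lemma 2, we may assume that $S_c$ is large. By ignoring fewer than $n$ coordinates, we may assume that $n$ divides $d$. Let $J=\lfloor c_3S_c\rfloor$, where $c_3$ is a small constant.

Let $A_1,\dots,A_n$ be independent uniformly random orthogonal projections of rank $d/n$. Put $A=\sum_iA_i$, and fix a unit vector $b$.

**Lemma 6.** *With probability at least $0.95$, we have $\|A\|\le144$, and some $x^\circ$ satisfies $\langle b,x^\circ\rangle=1$, $\|x^\circ\|^2\le J$ and $x^{\circ\top}Ax^\circ\le C/J$.*

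Put $\omega=1/(nJ^2)$ and $\nu=\omega/(3\sqrt d)$. Let $Z_i$ be independent standard Gaussian elements of $\mathbb S$, independent of the projections. Define
$$F_i(x)=\tfrac12x^\top(A_i+\nu Z_i+\omega I)x-\tfrac1n\langle b,x\rangle,\qquad F=\sum_iF_i.$$

Fix the algorithm's randomness, and let $i_t$ be the component queried at step $t$. Orthogonalize each query matrix $xx^\top$ against the earlier ones for the same component. The $t$-th answer is then either redundant or equivalent to $\langle M_t,A_{i_t}\rangle+\nu\xi_t$. Here $\|M_t\|_F=1$, and $\xi_t$ is a standard normal independent of the projections and of the past. Put
$$\beta=\tfrac12\log\big(1+8/(d\nu^2)\big)=O(\log(nJ)),\qquad K=4q\beta/d.$$

For the analysis we reveal some additional information. This device follows the "clean protocols" of Girish et al. (2023).

**Lemma 7.** *There is a filtration $(\mathcal F_t)_{t=0}^q$, with $\mathcal F_0$ trivial and $\mathcal F_t$ containing the first $t$ answers, such that the following hold. Write $\Sigma_{i,t}=\mathbb E[A_i\mid\mathcal F_t]$ and $X_{i,t}=\Sigma_{i,t}-I/n$.*

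*(a) Given $\mathcal F_t$, the $A_i$ are independent and $\Sigma_{i,t}\succ0$. Only the law of $A_{i_t}$ changes at step $t$.*

*(b) $\operatorname{Var}(\langle M,A_i\rangle\mid\mathcal F_t)\le8\|M\|_F^2/d$ for all $M$, $i$ and $t$.*

*(c) With $\Phi(\Sigma)=-\frac1n\log\det(n\Sigma)$, we have $\frac12\mathbb E\sum_i\|X_{i,q}\|_F^2\le\mathbb E\sum_i\Phi(\Sigma_{i,q})\le K$.*

The next lemma shows that the posterior mean objective has no good point. Its proof builds a dual certificate as a martingale.

**Lemma 8.** *There is $C_2$ with the following property. If $k\ge1$, $K\le nk$, $q\le d^2$ and $d\ge C_2(nk)^5$, then with probability at least $0.9$,*
$$\tfrac12\sum_ix^\top\Sigma_{i,q}x-\langle b,x\rangle\ge-C_2k-\|x\|/k\qquad\text{for all }x.$$

**Proof of Theorem 3.** With probability at least $0.94$, the event of Lemma 6 holds and $\max_i\|\nu Z_i\|\le\omega$. On this event each $F_i$ is convex and $3$-smooth, $F$ is $146$-smooth, and
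$$0\le F(x)-\big(\tfrac12x^\top Ax-\langle b,x\rangle\big)\le\|x\|^2/J^2.$$
Taking $x=\lambda Jx^\circ$ for a small constant $\lambda$ gives $\min_{\|x\|\le J^{3/2}}F\le-c_0J$, where $c_0\in(0,1)$ is absolute.

Let $k=c_0J/(2C_2+4)$. Suppose $q\le ndk/(4\beta)$, and let $\hat x$ be an output with $\|\hat x\|\le J^{3/2}$. By Lemma 7, the conditional variance of $\hat x^\top A\hat x$ is at most $8nJ^6/d\le k^2/100$. Also $J^{3/2}/k\le k$ for large $J$. Lemma 8 and Chebyshev's inequality show that, with probability at least $0.8$, the event above holds and
$$F(\hat x)\ge-(C_2+2)k=-c_0J/2.$$

Finally, put $\kappa=R/(2J^{3/2})$ and $f_i(x)=\frac{n\kappa^2}{146}\min\{L,\hat L/n\}F_i(x/\kappa)$. On the same event these functions satisfy the assumptions. Error $\varepsilon$ for $f$ corresponds to error $584J^3/S_c^2$ for $F$, which is below $c_0J/2$ if $c_3$ is small. So the algorithm cannot solve the class, and we must have $q>ndk/(4\beta)\ge c\,dT/\log T$. $\square$

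## 5. Conclusion

The cost of the dimension and the cost of the finite sum multiply. In the ranges covered by our theorems, problem (1) costs as much as accelerated descent with full finite-difference gradients, run with an effective smoothness constant. That constant is $\min\{L,\hat L/\sqrt n\}$ for a convex average and, up to logarithms, $\min\{L,\hat L/n\}$ for convex components.

Our results leave a logarithmic gap when $S>d$. Theorem 3 requires a large dimension, and we do not treat non-convex averages.

## Appendix A. Proof of Lemma 1

Since $\frac{k(k+1)}4\alpha_k^2\le1$, the function $h$ is $L$-smooth and each $h_i$ is $\hat L$-smooth. Let $\tilde g_j$ be $g_j$ with exact partial derivatives, and let $\xi_j=\tilde g_j-\nabla h(z_j)$. By (2), $\|g_j-\tilde g_j\|\le2d\hat L\tau=\mu R/K$. Given the past, $\xi_j$ has mean zero and second moment at most $d\hat L^2\|z_j-w_0\|^2/s$.

We have $\alpha_j=\gamma_j/\Gamma_j$ and $\gamma_j^2/\Gamma_j\le4/(m(m+1))\le\mu/(2L)$. Smoothness and convexity give
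$$\Gamma_jh(y_j)\le\Gamma_{j-1}h(y_{j-1})+\gamma_jh(u)+\gamma_j\langle\nabla h(z_j),w_j-u\rangle+\tfrac\mu4\|w_j-w_{j-1}\|^2.$$
The gap condition gives $\psi_j(w_j)+\frac{\beta_j}2\|u-w_j\|^2\le\psi_j(u)+\delta$. Since $\beta_{j-1}\ge\mu$,
$$\begin{aligned}\gamma_j\langle g_j,w_j-u\rangle\le{}&\tfrac{\mu\gamma_j}2\big(\|u-w_0\|^2-\|w_j-w_0\|^2\big)-\tfrac\mu2\|w_j-w_{j-1}\|^2\\&+\tfrac{\beta_{j-1}}2\|u-w_{j-1}\|^2-\tfrac{\beta_j}2\|u-w_j\|^2+\delta.\end{aligned}$$
Young's inequality gives
$$\gamma_j\langle\nabla h(z_j)-g_j,w_j-u\rangle\le\tfrac{\gamma_j\mu R^2}K-\gamma_j\langle\xi_j,w_{j-1}-u\rangle+\tfrac{\gamma_j^2}\mu\|\xi_j\|^2+\tfrac\mu4\|w_j-w_{j-1}\|^2.$$

Add these three inequalities, sum over $j$, and take expectations. With $D=\sum_j\gamma_j\|w_j-w_0\|^2$, we obtain the claim with the extra term
$$\frac1\mu\sum_j\gamma_j^2\,\mathbb E\|\xi_j\|^2-\frac\mu2\mathbb ED$$
on the right. If $m=1$, this term is nonpositive because $\xi_1=0$.

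If $m\ge2$, then $\mu<4L$, and so $\mu\ge5\hat L/\sqrt n$. For $j\ge2$ we have $\Gamma_jz_j=\sum_{l<j}\gamma_lw_l+\gamma_jw_{j-1}$ and $\gamma_j\le2\gamma_{j-1}$. Hence $\|z_j-w_0\|^2\le3D/\Gamma_j$, and
$$\sum_j\gamma_j^2\,\mathbb E\|\xi_j\|^2\le\frac{12d\hat L^2}{sm}\mathbb ED\le\frac{12\mu^2}{25}\mathbb ED.$$
The extra term is again nonpositive. $\square$

## Appendix B. Proofs of Section 4.2

### B.1. Proof of Lemma 2

Center the ball at the origin. Let $f_i(x)=\langle g_i,x\rangle$ with independent $g_i\sim\mathcal N(0,\sigma^2I)$, and let $\bar g$ be their average. The posterior of $\bar g$ is Gaussian. Its mean is a martingale whose increments have second moment at most $\sigma^2/n^2$, so the final mean $\hat g$ satisfies $\mathbb E\|\hat g\|^2\le q\sigma^2/n^2$.

Also $\|\bar g\|^2\sim\sigma^2\chi_d^2/n$. If $q\le c\,nd$ and $\sigma$ is large, then with probability at least $0.9$ we have $\|\hat g\|\le\|\bar g\|/2$ and $R\|\bar g\|/4>\varepsilon$. By symmetry of the posterior, $\langle\bar g,\hat x\rangle\ge-R\|\hat g\|/2$ with probability at least $1/2$. The optimal value is $-R\|\bar g\|/2$, so the algorithm fails with probability at least $0.4$. $\square$

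### B.2. Proof of Lemma 3

The first bound follows from Section 2.1. Direct computation gives $\mathbb E\|A-\mathbb EA\|_F^2=(d+r)(d+1)/d\le4d$.

Proposition 10.4 of Halko et al. (2011) implies $\mathbb P(\|G^\dagger\|\ge te\sqrt{d+r}/(r+1))\le t^{-r}$ for $t\ge1$. Since $\lambda_1^{-1}=d\|G^\dagger\|^2$ and $r\ge10$, the third bound follows.

By interlacing, $\sum_{j>l}\lambda_j^{-1}\le\operatorname{tr}B^{-1}$ for a principal submatrix $B$ of order $d-l$. Each diagonal entry of $B^{-1}$ has law $d/\chi^2_{r+l+1}$, whose $L^4$ norm is at most $d/(r+l-7)$. Minkowski's inequality finishes the proof. $\square$

### B.3. Proof of Lemma 4

Condition on the procedure's randomness, and let bars denote averages over $i$. With $\zeta=(r-1)/2$ and $A=\bar H$, the tuple $H=(H_i)$ has Lebesgue density proportional to
$$\det(A)^\zeta\,e^{-\frac d2\operatorname{tr}A-\mathcal Q(H)}\,\mathbf 1\{A\succ0\},\qquad\mathcal Q(H)=\frac d{2n}\sum_i\|H_i-\bar H\|_F^2.\tag{4}$$

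*Step 1: Reveal the heavily measured directions.* Let $P_i$ project $\mathbb S$ onto the span of the matrices used to measure $H_i$. Then $\operatorname{tr}\bar P\le d^2/1000$, so at most $d^2/10$ eigenvalues of $\bar P$ exceed $1/100$. Let $\mathcal U\subset\mathbb S$ be spanned by the corresponding eigenvectors and by all $xz^\top+zx^\top$, where $x$ is an output and $z\in\mathbb R^d$. Then $\dim\mathcal U\le d^2/5$ and $\dim\mathcal U^\perp\ge3d^2/10$.

Reveal the projection of $A$ onto $\mathcal U$, and let $\mathcal F$ be generated by all observations. Each observation is a linear functional of $H$ chosen from the earlier ones. By Fubini's theorem and induction, the law of $H$ given $\mathcal F$ is the normalized restriction of (4) to an affine space with direction space
$$\mathcal E=\{(E_i):\ P_iE_i=0\text{ for all }i,\ \ \bar E\in\mathcal U^\perp\}.$$

*Step 2: The other directions are only weakly observed.* Any $\Delta\in\mathcal U^\perp$ lies in the spectral subspace where $\bar P\le1/100$. Let $Y=(\mathrm{Id}-\bar P)^{-1}\Delta$ in that subspace, and put $E_i=Y-P_iY$. Then $E\in\mathcal E$ and $\bar E=\Delta$. Moreover,
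$$\mathcal Q(E)\le\frac d{2n}\sum_i\|P_iY\|_F^2=\frac d2\langle Y,\bar PY\rangle\le\frac d{160}\|\Delta\|_F^2.$$

Integrating $e^{-\mathcal Q}$ over a fiber $\{\bar H=A\}$ of the affine space gives a constant times $e^{-\min\mathcal Q}$, where the minimum is over the fiber. This minimum is a nonnegative quadratic polynomial in $A$. Its quadratic part at $\Delta$ is $\min\{\mathcal Q(E):E\in\mathcal E,\ \bar E=\Delta\}$.

Hence, given $\mathcal F$, the matrix $A$ has density $p\propto\det(A)^\zeta e^{-V(A)}\mathbf 1\{A\succ0\}$ on a translate of $\mathcal U^\perp$. Here $V\ge\frac d2\operatorname{tr}A$ is quadratic, with Hessian at most $d/80$.

*Step 3: Integrate by parts.* Let $\Sigma=\mathbb E[A\mid\mathcal F]$. Since $\zeta>1$, the density $p$ is $C^1$, and both $p$ and $\nabla p$ decay exponentially. The divergence of $p(A)(A-\Sigma)$ therefore integrates to zero:
$$\dim\mathcal U^\perp=\mathbb E\big[\langle\nabla V(A)-\nabla V(\Sigma),A-\Sigma\rangle+\zeta\operatorname{tr}\big(A^{-1}(\Sigma-A)\big)\ \big|\ \mathcal F\big].$$
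The expectation of the first term is at most $\frac d{80}\mathbb E\|A-\mathbb EA\|_F^2\le d^2/20$.

For every output $x$, the vector $Ax$ is $\mathcal F$-measurable. Thus $\Sigma-A=\Pi(\Sigma-A)\Pi$, and $\operatorname{tr}(A^{-1}(\Sigma-A))\le\|\Sigma\|\operatorname{tr}(\Pi A^{-1})$. It follows that
$$\mathbb E\big[\|\Sigma\|\operatorname{tr}(\Pi A^{-1})\big]\ge\frac{d^2}{4\zeta}\ge\frac{dJ}2.$$
Cauchy–Schwarz and $\mathbb E\|\Sigma\|^2\le\mathbb E\|A\|^2\le C$ complete the proof. $\square$

### B.4. Proof of Lemma 5

The argument uses a randomized range finder (Halko et al. 2011) with inexact solves. Let $\Theta$ be a large integer, and put $l=\Theta r$, $p=\Theta^6r$ and $c_1=1/(1000\Theta^6)$. Suppose the mean squared error is below $c_1J^3$.

Run the procedure $p$ times on the same $H$, with independent $b_1,\dots,b_p$. This uses at most $nd^2/1000$ measurements, and $p\le d/10$. So Lemma 4 applies to the outputs $\hat y_1,\dots,\hat y_p$.

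Put $E=I-\frac dp\sum_sb_sb_s^\top$, and let $u_j$ be the eigenvectors of $A$. Since $\Pi\hat y_s=0$,
$$\begin{aligned}\|\Pi A^{-1}\|_F^2&=\frac dp\sum_s\|\Pi A^{-1}b_s\|^2+\operatorname{tr}(\Pi A^{-1}EA^{-1})\\&\le\frac dp\sum_s\|\hat y_s-A^{-1}b_s\|^2+\sum_j\lambda_j^{-1}\|A^{-1}Eu_j\|.\end{aligned}$$
Gaussian fourth moments give $\mathbb E[\|A^{-1}Eu_j\|^2\mid A]\le2\operatorname{tr}A^{-2}/p$. By Lemma 3,
$$\mathbb E\|\Pi A^{-1}\|_F^2\le c_1dJ^3+\sqrt{2/p}\;\mathbb E\big[(\operatorname{tr}A^{-1})^{3/2}\lambda_1^{-1/2}\big]\le CdJ^3/\Theta^3.$$

Splitting the trace at the $l$-th eigenvector gives $\operatorname{tr}(\Pi A^{-1})\le\sqrt l\,\|\Pi A^{-1}\|_F+\sum_{j>l}\lambda_j^{-1}$. Both terms have $L^2$ norm at most $CdJ/\Theta$. For large $\Theta$ this contradicts Lemma 4. $\square$

## Appendix C. Proofs of Section 4.3

We use $\psi(x)=x-\log(1+x)$. It satisfies $\psi(x)\ge x^2/(2\max\{1,1+x\})$ for $x>-1$.

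### C.1. Proof of Lemma 6

Realize $A_i$ as the projection onto the span of the $i$-th block of $d/n$ rows of a $d\times d$ standard Gaussian matrix $G$. With probability at least $0.99$, every block has least singular value at least $\sqrt d/4$, and $\|G\|\le3\sqrt d$. Then $A\preceq16G^\top G/d\preceq144I$.

Bidiagonalize $G$ starting from $b$ (Dumitriu and Edelman 2002). This gives orthonormal families $(u_j)$ and $(v_j)$ with $v_1=b$ and $Gv_j=\alpha_ju_j+\alpha'_{j-1}u_{j-1}$. Here $\alpha'_0=0$, $\alpha_j\sim\chi_{d-j+1}$ and $\alpha_j'\sim\chi_{d-j}$. For $1\le j\le J\le\sqrt d$, both $\alpha_j$ and $\alpha_j'$ have mean squared distance at most $3$ from $\sqrt d$.

Take $x^\circ=\sum_{j\le J}(-1)^{j-1}\big(1-\frac{j-1}J\big)v_j$. Then $\mathbb E\|Gx^\circ\|^2\le3J(d/J^2+6)\le21d/J$, and Markov's inequality finishes the proof. $\square$

### C.2. Proof of Lemma 7

Consider a law on projections of rank $d/n$, with mean $\Sigma=I/n+X$. Its relative entropy with respect to the uniform law satisfies
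$$\mathrm{KL}\ge\tfrac d2\Phi(\Sigma)\ge\tfrac d4\|X\|_F^2.\tag{5}$$
To see this, realize the projection by the columns of a $d\times(d/n)$ Gaussian matrix $G$, and reweight $G$ by the density of the given law. Relative entropy is unchanged, and rotation invariance gives $\mathbb EGG^\top=d\Sigma$. The Gaussian maximum-entropy inequality, together with $\operatorname{tr}(n\Sigma)=d$, gives the first bound. The second follows from $\Phi(\Sigma)=\frac1n\operatorname{tr}\psi(nX)$ and $I+nX\preceq nI$.

Put $\eta=8/d$. Initially (b) holds, because orthogonal invariance gives
$$\operatorname{Var}\langle M,A_i\rangle=\frac{2(d/n)(d-d/n)}{d(d-1)(d+2)}\Big\|M-\frac{\operatorname{tr}M}dI\Big\|_F^2.$$

After the $t$-th answer, repeat the following step until (b) holds again. Choose $M$ with $\|M\|_F=1$ for which $\langle M,A_{i_t}\rangle$ has posterior variance $v>\eta$, and reveal this quantity with independent $\mathcal N(0,\eta)$ noise. Let $\mathcal F_t$ contain everything revealed so far. Each observation has a positive likelihood that involves only one $A_i$, which gives (a).

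Let $\mathcal I_l<\infty$ be the mutual information between the projections and the first $l$ observations of either kind. An answer is always received while (b) holds, so it contributes at most $\beta$. An inserted observation contributes at most $v/(2\eta)$.

By comparison with the best linear estimator, an inserted observation also raises the conditional expectation of $\|X_i\|_F^2$ by at least $v^2/(v+\eta)\ge v/2$. Since the $X_i$ are martingales, (5) yields
$$\mathcal I_l\le q\beta+\frac1\eta\cdot\frac{4\mathcal I_l}d=q\beta+\frac{\mathcal I_l}2.$$
So $\mathcal I_l\le2q\beta$ for all $l$. Each insertion raises the expectation of the bounded quantity $\sum_i\|X_i\|_F^2$ by at least $\eta/2$, so the insertions terminate almost surely. Fatou's lemma and (5) give (c). $\square$

### C.3. Proof of Lemma 8

Write $\Delta_{i,t}=\Sigma_{i,t}-\Sigma_{i,t-1}$. Then $\|\Delta_{i,t}\|\le1$, and $\Delta_{i,t}=0$ unless $i=i_t$.

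Call an adapted vector or matrix process $U$ *$h$-tame* if $\|U_t\|_F^2\le h$ always, and $\sum_l\mathbb E\|U_{t_{l+1}}-U_{t_l}\|_F^2\le h$ for every deterministic increasing sequence of times.

**Lemma 9.** *If the matrix process $U$ is $h$-tame and the vector process $w$ is $h'$-tame, then for each $i$,*
$$\sum_t\mathbb E\|U_{t-1}\Delta_{i,t}w_{t-1}\|^2\le Chh'\log^2(2q)/d.$$

**Proof.** We use the Rademacher–Menshov dyadic decomposition. The tensor $T_t=U_t\otimes w_t$ represents the map $M\mapsto U_tMw_t$ and is $4hh'$-tame. For any bounded $\mathcal F_s$-measurable linear map $T$, martingale orthogonality and Lemma 7(b) give
$$\sum_{t>s}\mathbb E\|T\Delta_{i,t}\|^2\le\mathbb E\|T(A_i-\Sigma_{i,s})\|^2\le\tfrac8d\,\mathbb E\|T\|_F^2.$$
Write $T_{t-1}$ as $T_0$ plus at most $\log_2(2q)$ increments over dyadic intervals that end by time $t-1$. Apply Cauchy–Schwarz, and then apply the displayed bound to $T_0$ and to each increment. By tameness, the intervals of any one length contribute at most $32hh'/d$ before the Cauchy–Schwarz factor. There are at most $\log_2(2q)$ lengths. $\square$

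*Step 1: The certificate.* Start from $a_{i,0}=0$, and define
$$u_t=b-\sum_ia_{i,t},\qquad w_{i,t}=u_t+a_{i,t},\qquad z_t=(u_t,a_{1,t},\dots,a_{n,t}).$$
At step $t$, add the vector
$$v_t=\tfrac n{n-1}\,\Delta_{i_t,t}\,w_{i_t,t-1}\,\mathbf 1\{t\le\sigma\}$$
to $a_{i_t}$, where $\sigma$ is the stopping time defined below. This leaves $w_{i_t}$ unchanged and changes every other $w_i$ by $-v_t$. Put
$$r_{i,t}=-\sum_{s\le t,\ i_s\ne i}X_{i,s-1}v_s,\qquad e_t=\sum_i\|r_{i,t}\|.$$
The processes $z$, $w_i$ and $r_i$ are martingales. For $t\le\sigma$, induction gives $X_{i,t}w_{i,t}=\frac{n-1}na_{i,t}+r_{i,t}$. Therefore
$$\Sigma_{i,t}w_{i,t}=\frac{u_t}n+a_{i,t}+r_{i,t},\qquad\sum_i\Sigma_{i,t}w_{i,t}=b+\sum_ir_{i,t}.\tag{6}$$

Define anchor times as follows. Let $\tau(0)=0$. Let $\tau(t)=t$ if $\|z_t-z_{\tau(t-1)}\|>10$, and $\tau(t)=\tau(t-1)$ otherwise. Put $y_{i,t}=w_{i,t}-w_{i,\tau(t)}$, so that $\|y_{i,t}\|^2\le200$.

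For a large constant $H\ge9$, call time $t$ *good* if all of the following hold:

- (i) $\|z_t\|^2\le Hk$;
- (ii) $\sum_i\|X_{i,t}\|_F^2\le Hnk$;
- (iii) $\langle b,u_t\rangle\le2$;
- (iv) $e_t\le1/(Hk)$;
- (v) $y_{i,t}^\top X_{i,t}y_{i,t}\le1/n$ for all $i$.

Let $\sigma$ be the first time that is not good, with $\sigma=\infty$ if there is none.

The certificate is designed so that its total unrevealed variance stays bounded. Indeed, $A_i^2=A_i$, so at a good time (6) gives
$$\begin{aligned}V_t&:=\sum_i\mathbb E\big[\|(A_i-\Sigma_{i,t})w_{i,t}\|^2\mid\mathcal F_t\big]=\sum_i\big\langle\Sigma_{i,t}w_{i,t},\ \tfrac{n-1}nu_t-r_{i,t}\big\rangle\\&\le2+e_t\big(\|u_t\|+\max_i\|w_{i,t}\|\big)\le3.\end{aligned}\tag{7}$$

*Step 2: Error terms.* Let $B=\mathbb E\sum_t\|v_t\|^2$, and let $N$ be the number of anchor changes. Orthogonality of martingale increments gives $\mathbb E\|z_q\|^2=1+2B$ and $100\,\mathbb EN\le2B$.

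By (i) and $\|v_t\|\le2\|w_{i_t,t-1}\|$, we always have $\|z_t\|^2\le CHk$. So each $w_i$ is $CHk$-tame. The same holds for $y_i$: its increment over an interval equals that of $w_i$ unless the anchor changes there, in which case the squared increment is at most $800$.

Stack $X_{1,t},\dots,X_{n,t}$ and $b^\top$ into one matrix, and let $U_t$ be its projection onto the Frobenius ball of squared radius $2Hnk$. This projection does nothing at good times, and $U$ is $2Hnk$-tame by Lemma 7(c). Lemma 9 yields
$$\begin{aligned}\mathcal E:=\sum_{i,t}\mathbb E\big[&\|U_{t-1}\Delta_{i,t}w_{i,t-1}\|^2+\|U_{t-1}\Delta_{i,t}y_{i,t-1}\|^2+(y_{i,t-1}^\top\Delta_{i,t}y_{i,t-1})^2\big]\\&\le\frac{CH^2(nk)^2\log^2d}d\le\frac{\epsilon_0}{(nk)^2}.\end{aligned}$$
For fixed $H$, we can make $\epsilon_0\le1$ arbitrarily small by increasing $C_2$.

*Step 3: $B\le Ck$, with $C$ independent of $H$.* For $t\le\sigma$, write $i=i_t$ and $\Delta=\Delta_{i,t}$. Let $\Sigma$, $X$ and $y$ denote the values for component $i$ at time $t-1$. Then
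$$\|v_t\|^2\le8\|\Delta w_{i,\tau(t-1)}\|^2+8\|\Delta y\|^2.\tag{8}$$

Conditionally on a good anchor time $\tau$, the expectation of $\sum_j\sum_{t>\tau}\|\Delta_{j,t}w_{j,\tau}\|^2$ is at most $V_\tau\le3$. So the first terms of (8) contribute at most $24(1+\mathbb EN)\le24+0.48B$.

For the second terms, put $W=\Sigma^{-1/2}\Delta\Sigma^{-1/2}$ and $c_t=\frac1n\operatorname{tr}\psi(W)\ge0$. The increment of $\Phi$ equals $c_t-\frac1n\operatorname{tr}W$, and $W$ has conditional mean zero. Hence $\mathbb E\sum_tc_t\le K\le nk$.

Checking eigenvalues shows that $I\preceq2(n\Sigma)^{-1}+n^2X^2$ and $W^2\preceq2nc_t(2I+W)$. Consequently,
$$\|\Delta y\|^2\le4c_t\big(2y^\top\Sigma y+y^\top\Delta y\big)+n^2\|X\Delta y\|^2.$$
By (v), $y^\top\Sigma y\le201/n$. We use this estimate when $y^\top\Delta y\le1/n$. Otherwise we use $\|\Delta y\|^2\le200\le200n^2(y^\top\Delta y)^2$.

The second terms of (8) thus contribute at most $C(K/n+n^2\mathcal E)\le Ck$. Since $B$ is finite, $B\le Ck$.

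*Step 4: All times are good with probability at least $0.9$.* We bound the probability that each condition fails at time $\sigma$.

For (i), Markov's inequality gives $(1+2B)/(Hk)\le C/H$. For (ii), Doob's inequality and Lemma 7(c) give $2/H$. For (iii), the martingale $\langle b,u_t\rangle-1$ has second moment at most $4\mathcal E$, which gives $4\epsilon_0$. For (iv), $\mathbb Ee_q^2\le n\sum_i\mathbb E\|r_{i,q}\|^2\le4n\mathcal E$, which gives $4H^2\epsilon_0$.

For (v), let $m_i$ be the martingale, started at zero and stopped at $\sigma$, with the following increments. At step $s$ the increment is $y_{i,s-1}^\top\Delta_{i,s}y_{i,s-1}$ if $i_s=i$, and $-2y_{i,s-1}^\top X_{i,s-1}v_s$ otherwise. Then $\sum_i\mathbb Em_{i,q}^2\le C\mathcal E$. For $t\le\sigma$,
$$y_{i,t}^\top X_{i,t}y_{i,t}=m_{i,t}-m_{i,\tau(t)}+\sum_{\tau(t)<s\le t,\ i_s\ne i}v_s^\top X_{i,s-1}v_s.$$
The last sum is at most $\sum_s\|v_s\|\,\|U_{s-1}v_s\|$. By the Doob and Cauchy–Schwarz inequalities, the maximum of the left side over $i$ and $t\le\sigma$ has expectation at most $C\sqrt{\mathcal E}+2\sqrt{B\mathcal E}$. So (v) fails with probability at most $Cn\sqrt{k\mathcal E}\le C\sqrt{\epsilon_0}$.

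Choosing $H$ large and then $\epsilon_0$ small makes the five probabilities sum to at most $0.1$.

*Step 5: Conclusion.* Suppose $\sigma=\infty$, and drop the time index $q$. By (6) and (7),
$$\sum_iw_i^\top\Sigma_iw_i=V+\sum_i\|\Sigma_iw_i\|^2\le3+3(\|z\|^2+e^2)\le CHk.$$
For every $x$, (6) now gives
$$\langle b,x\rangle\le\sum_ix^\top\Sigma_iw_i+e\|x\|\le\tfrac12\sum_ix^\top\Sigma_ix+CHk+\|x\|/k.$$
This proves the lemma for $C_2$ large enough. $\square$
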